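\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Boresight Control of Spacecraft With a Single Torque: Exact Solvability Conditions and the Cubic Cost of a Safe Tube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pointing-constrained maneuver with a deadline can be flown by keeping the boresight in a thin tube around a safe reference. This article determines when one actuator can do this, and at what cost. The spacecraft is a nonplanar rigid body with known inertia $J$ and boresight $b$, driven by a reversible external torque about a body-fixed axis $g$. Every Lipschitz reference can be tracked in an arbitrarily thin tube over any finite horizon, from any bounded initial rate and under any bounded disturbance, if and only if $g$ satisfies the classical controllability condition and is orthogonal to both $b$ and $Jb$. In that case the least worst-case peak torque for tube radius $\varepsilon$ has exact order $(H^2+V^2)/\varepsilon^3+D/\varepsilon^2$ as $\varepsilon\to0$, where $H$, $V$ and $D$ bound the initial momentum, the reference speed and the disturbance. An explicit feedback attains this order. For a controllable but misaligned axis, the least radius that can be guaranteed has the order of the misalignment. Without disturbances, the boresight can be asymptotically stabilized with the body at rest if and only if the conditions for arbitrarily thin tubes hold and $b$ is not an intermediate principal axis.
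\end{abstract}

\begin{IEEEkeywords}
Reduced attitude, underactuated spacecraft, pointing constraints, prescribed-time control, performance limits.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} telescope or antenna is pointed once its boresight has the right direction, whatever the roll angle about it. The reduced-attitude formulation \cite{bms,csm} therefore poses the pointing problem on the sphere $\mathbb S^2$. Missions add two requirements: the boresight must stay away from bright objects, and it must arrive by a deadline. Shao et al.\ \cite{shao} address both by generating a reference with a safety margin and tracking it inside a ``safe tube'' despite disturbances. Later work treats constrained stabilization on spheres with second-order dynamics \cite{sawant}, a moving cone \cite{santos}, and fixed-time tracking on $SO(3)$ \cite{barman}. In these designs the inputs act directly on both degrees of freedom of the boresight. Since roll is free and actuators fail, it is natural to ask how little actuation the task needs.

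The case of two torques is well studied. There are stabilizing feedbacks for the reduced and the full attitude \cite{bms,bi,krm,ck}, and paths can be planned kinematically \cite{bl}. Much less is known for one torque. A generic axis makes the body controllable \cite{bonnard,crouch}, but the argument uses recurrence of the free motion and does not confine the path. The angular velocity alone can be stabilized \cite{as,ss}. The local results on attitude are negative: the body is neither small-time locally controllable \cite{kerai} nor locally configuration controllable \cite{lewis}. The closest positive results we know concern single-propeller aircraft, whose reduced attitude is regulated by linear feedback near a spinning equilibrium \cite{md,zmd}. That analysis does not cover the transient from rest, during which a pointing constraint must also hold.

This article settles the safe-tube problem for one torque. The inertia is known, and the positive results assume a nonplanar body. The contributions are as follows.
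\begin{enumerate}
\item \emph{Solvability.} For a controllable torque axis $g$, exactly one body axis can follow all references in arbitrarily thin tubes, namely $J^{-1}(g\times J^{-1}g)$. For any other boresight, the least guaranteed radius is comparable to its distance from that axis. For an uncontrollable $g$, no body axis has this property (Theorems \ref{T_up}--\ref{T_class}). Thus one well-placed actuator can perform a constrained reorientation by any deadline (Corollary \ref{C_cones}).
\item \emph{Cost.} In the aligned case, the least worst-case peak torque has order $(H^2+V^2)/\varepsilon^3+D/\varepsilon^2$ for small $\varepsilon$ (Theorem \ref{T_low}). The lower bound holds even if the disturbance is known in advance. The upper bound is attained by a feedback of the reduced attitude and the body rate.
\item \emph{Stabilization at rest.} We characterize all inertias, boresights and torque axes for which the undisturbed pointing equilibrium is asymptotically stabilizable, switched feedback being allowed (Theorem \ref{T_stab}). A boresight on the intermediate principal axis can be steered but cannot be stabilized at rest.
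\end{enumerate}

The construction combines known ideas: the safe tube and a rescaling of time, suggested by \cite{shao}; averaging of oscillatory inputs \cite{bullo}; and linear control near a spinning motion \cite{md,zmd}, in the spirit of the return method \cite{coron}. The converse results start from the sign-definite quadratic term behind \cite{kerai,lewis}. Their main difficulty is that roll, rate and torque may all be large, so local obstructions do not apply.

Section \ref{S2} states the problems and introduces adapted coordinates. Section \ref{S3} contains the results, Section \ref{S4} gives examples, and Section \ref{S5} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Problem Formulation}\label{S2}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, and $[y]_\times y'=y\times y'$. We write $A(y_1,y_2,y_3)$ for the product of a matrix $A$ with the column vector having these entries. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the inertia and the torque axis, and $C$ may change from line to line.

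We use a standard consequence of quadratic Lyapunov functions \cite[Ch.~9]{khalil}. Let $f$ be $C^1$ with $f(0)=0$ and $Df(0)$ Hurwitz. If $\|y(0)\|$ and $\sup\|e\|$ are small, solutions of $y'=f(y)+e(s)$ satisfy
\begin{equation}\label{iss}
\|y(s)\|\le C\big(\exp(-s/C)\|y(0)\|+\sup\|e\|\big).
\end{equation}
The constants depend on $f$ and are uniform under $C^1$-small changes of $f$ that keep $f(0)=0$.

\subsection{Problem Formulation}

Let $R\in SO(3)$ be the attitude, $\omega$ the body rate and $J=J^\top>0$ the inertia. After dividing by a reference inertia we regard $J$ as dimensionless. Put $A=J^{-1}$ and $h=J\omega$. A scalar torque $u$ of either sign acts about the body axis $g\in\mathbb S^2$:
\begin{equation}\label{dyn}
\dot R=R[Ah]_\times,\qquad \dot h=h\times Ah+ug+d .
\end{equation}
The torque is external, as with thrusters, and the disturbance $d$ acts on all three axes. The boresight is $b\in\mathbb S^2$ in the body frame and $x=Rb$ in the inertial frame. For a reference $x_r(t)\in\mathbb S^2$, the reduced attitude $\sigma=R^\top x_r$ obeys
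\begin{equation}\label{kin}
\dot\sigma=\sigma\times Ah+w,\qquad w:=R^\top\dot x_r,
\end{equation}
and $\|x-x_r\|=\|\sigma-b\|$. We call a motion \emph{unperturbed} if $d=w=0$.

\begin{assumption}\label{A1}
$\operatorname{tr}J>2\lambda_{\max}(J)$.
\end{assumption}

This holds for every body whose mass does not lie in a plane, and it is in force throughout.

\begin{problem}[Tube tracking]\label{P1}
Fix $\varepsilon,T>0$ and $H,V,D\ge0$. A \emph{scenario} consists of an initial state with $\|h(0)\|\le H$, a Lipschitz reference with $x_r(0)=x(0)$ and $\|\dot x_r\|\le V$, and a measurable disturbance with $\|d\|\le D$. The goal is to achieve
\begin{equation}\label{tube}
\|\sigma(t)-b\|\le\varepsilon\quad\text{for all }t\in[0,T].
\end{equation}
\end{problem}

Let $U^*=U^*(\varepsilon;H,V,D,T)\in[0,\infty]$ be the infimum of all $U$ such that, in every scenario, some measurable $u$ with $|u|\le U$ achieves \eqref{tube}. Here $u$ may depend on the whole scenario, so a lower bound on $U^*$ applies to every controller. The relevant speed scale is
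\[
S:=\max\{H,\,V,\,\sqrt{D\varepsilon}\}.
\]
We assume $S>0$, since otherwise $u=0$ suffices.

\begin{problem}[Stabilization at rest]\label{P2}
Consider unperturbed motions and put $E=\|\sigma-b\|+\|h\|$. The boresight is \emph{stabilizable at rest} if for every $\varepsilon>0$ the following holds for all sufficiently small $E(0)$: some input with $|u|\le\varepsilon$ keeps $E\le\varepsilon$ and makes $E(t)\to0$. Decide when this is the case.
\end{problem}

\subsection{Adapted Coordinates}

Choose a right-handed orthonormal body frame with $e_1=g$ and $Ag=a_1e_1-pe_3$, where $p\ge0$. If $p=0$, take $e_2,e_3$ to be principal axes. Then
\[
A=\begin{bmatrix}a_1&0&-p\\0&a_2&q\\-p&q&a_3\end{bmatrix},\qquad \delta:=a_2-a_1,
\]
and the unactuated components of \eqref{dyn} are
\begin{align}
\dot h_2&=ph_1^2-qh_1h_2+(a_1-a_3)h_1h_3-ph_3^2+d_2,\label{h2}\\
\dot h_3&=\delta h_1h_2+(qh_1+ph_2)h_3+d_3.\label{h3}
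\end{align}

\begin{definition}
The axis $g$ is \emph{regular} if $p\delta\ne0$. In that case the \emph{steerable axis} $b_g$ and the \emph{misalignment} $\alpha$ are
\[
b_g:=Ae_2/r,\qquad r:=\sqrt{a_2^2+q^2},\qquad \alpha:=\min\{\|b-b_g\|,\|b+b_g\|\}.
\]
\end{definition}

With $y=g\times Ag=pe_2$ one finds $\det[g,\,y,\,g\times Ay+y\times Ag]=p^2\delta$. Regularity is therefore the controllability condition of \cite{bonnard,crouch}, although we do not use their theorem. Since $e_2$ is the common normal of $g$ and $Ag$,
\begin{equation}\label{align}
\alpha=0\iff g^\top b=g^\top Jb=0 .
\end{equation}
Replacing $(b,x_r)$ by $(-b,-x_r)$ if necessary, we assume $\alpha=\|b-b_g\|$.

For every $\lambda>0$, equations \eqref{dyn} and \eqref{kin} are invariant under the time scaling
\begin{equation}\label{scale}
(t,h,w,u,d)\mapsto(\lambda t,\ h/\lambda,\ w/\lambda,\ u/\lambda^2,\ d/\lambda^2).
\end{equation}
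Where $h_2>0$ we factor out this symmetry by setting
\[
v=h_1/h_2,\qquad \eta=h_3/h_2,\qquad \chi=\ln h_2,\qquad ds=h_2\,dt,\qquad u=-g^\top(h\times Ah)+h_2^2\mu .
\]
A prime denotes $d/ds$. Unperturbed motions satisfy
\begin{equation}\label{proj}
v'=\mu-vG,\qquad \eta'=\delta v+\beta\eta,\qquad \sigma'=\sigma\times A(v,1,\eta),\qquad \chi'=G,
\end{equation}
where
\begin{equation}\label{G}
G:=pv^2-qv+(a_1-a_3)v\eta-p\eta^2,\qquad \beta:=p+qv-G .
\end{equation}
For bounded $(v,\eta)$, nonzero $d$ and $w$ add $O(\|d\|/h_2^2)$ to the equations for $v,\eta,\chi$, and add $w/h_2$ to the equation for $\sigma$.

\section{Main Results}\label{S3}

\subsection{Single-Torque Tracking Control}

Let $g$ be regular. The controller has two stages. First it shakes the body about $g$ through a very small angle. By the term $ph_1^2$ in \eqref{h2}, this builds momentum along $e_2$, which is a spin about $b_g$. Then it steers the spinning body by linear feedback.

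\begin{lemma}\label{L_spin}
Let $\nu>0$ be small and $N=2\pi\lceil1/\nu\rceil$. Suppose that $\|h(0)\|$, $\|\sigma(0)-b_g\|$, $\|d\|$ and $\|w\|$ are at most $\nu$. Under the input
\[
u=-g^\top(h\times Ah)+\dot\varphi(t),\qquad \varphi(t):=\sqrt{2/p}\,\sin Nt,
\]
one has $\sigma=b_g+O(\nu)$, $h=O(1)$ and $u=O(1/\nu)$ on $[0,1]$. Moreover, $h(1)=e_2+O(\nu)$.
\end{lemma}

\textit{Proof}. We have $h_1=\varphi+O(\nu)$ and $\varphi(1)=0$. As long as $y=(h_2,h_3,\sigma)$ satisfies $\|y\|\le3$,
\[
\dot y=F_0(y)+\varphi F_1(y)-\cos(2Nt)\,(1,0,0)+O(\nu),
\]
where $F_1$ is linear and $F_0(y)=\big(1-ph_3^2,\ ph_2h_3,\ \sigma\times A(0,h_2,h_3)\big)$. Define
\[
\tilde y=y-F_1(y)\int_0^t\varphi+\frac{\sin 2Nt}{2N}(1,0,0).
\]
Then $\tilde y=y+O(\nu)$. Since $\dot y=O(1)$, also $\dot{\tilde y}=F_0(\tilde y)+O(\nu)$. The curve $(t,0,b_g)$ solves $\dot y=F_0(y)$. Gronwall's inequality gives $y=(t,0,b_g)+O(\nu)$, so $\|y\|\le3$ persists on $[0,1]$. \hfill$\blacksquare$

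Put $n=e_1\times b_g=(0,-q,a_2)/r$. Near $b_g$ we describe $\sigma$ by $\zeta=e_1^\top\sigma+i\,n^\top\sigma\in\mathbb C\cong\mathbb R^2$, and we write $z=(v,\eta,\zeta)\in\mathbb R^4$. The equations for $z$ in \eqref{proj} do not involve $\chi$.

\begin{lemma}\label{L_lin}
The linearization of the $z$-system at $z=0$, $\mu=0$ is controllable. If $q\ne0$, so is that of the $(z,\chi)$-system.
\end{lemma}

\textit{Proof}. The linearization is
\[
v'=\mu,\qquad \eta'=\delta v+p\eta,\qquad \zeta'=ir\zeta-i(\Lambda_1v+\Lambda_2\eta),\qquad \chi'=-qv,
\]
with $\Lambda_1=a_1-ia_2p/r$ and $\Lambda_2=-p+i(a_2a_3-q^2)/r$. An integrator at the input preserves controllability, so we may treat $v$ as the input. The remaining eigenvalues $p,\pm ir,0$ are distinct, and it suffices to show that $v$ drives each mode. The coefficients of $v$ in the modes $\eta$ and $\chi$ are $\delta$ and $-q$. The mode with eigenvalue $ir$ is $\zeta-i\Lambda_2\eta/(ir-p)$. Its coefficient is a nonzero multiple of
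\[
(ir-p)\Lambda_1+\delta\Lambda_2=\frac ir\big[a_1r^2+a_2p^2+\delta(a_2a_3-q^2)\big]=\frac ir\,(a_2\operatorname{tr}J-2)\det A .
\]
The last equality uses $\det A=a_1(a_2a_3-q^2)-a_2p^2$ and $\operatorname{tr}J\det A=a_1a_2+a_1a_3+a_2a_3-p^2-q^2$. Since $a_2\ge1/\lambda_{\max}(J)$, Assumption \ref{A1} gives $a_2\operatorname{tr}J>2$. The mode with eigenvalue $-ir$ is the complex conjugate. \hfill$\blacksquare$

Note that $q=0$ exactly when $b_g$ is a principal axis. If $q\ne0$, fix gains such that $\mu=k^\top z+k_0\chi$ makes the linearized $(z,\chi)$-system Hurwitz. If $q=0$, put $k_0=0$ and fix $k$ making the linearized $z$-system Hurwitz. For a large constant $C_0$ let
\[
\nu=\frac{\varepsilon}{C_0},\qquad N=2\pi\lceil1/\nu\rceil,\qquad
\lambda=\begin{cases}C_0S/\varepsilon,&q\ne0,\\ C_0\max\{S/\varepsilon,\ (V^2+D)T\},&q=0.\end{cases}
\]
The control law is
\begin{equation}\label{law}
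u=-g^\top(h\times Ah)+\begin{cases}\lambda^2N\sqrt{2/p}\,\cos(N\lambda t),&t<1/\lambda,\\ h_2^2\big(k^\top z+k_0\ln(h_2/\lambda)\big),&t\ge1/\lambda.\end{cases}
\end{equation}
The only measurements it uses are $\sigma$ and $\omega$.

\begin{theorem}\label{T_up}
Let $g$ be regular. There is $C_0$, depending only on $(J,g)$, such that whenever $C_0\alpha\le\varepsilon\le1$, the law \eqref{law} achieves \eqref{tube} in every scenario, with
\[
\|h\|\le C\lambda,\qquad |u|\le C\lambda^2/\varepsilon .
\]
If $b_g$ is not a principal axis, $T=\infty$ is allowed.
\end{theorem}

\textit{Proof}. Apply \eqref{scale}. In the new units the horizon is $\lambda T$, and
\[
\|h(0)\|\le H/\lambda\le\nu,\qquad \|w\|\le V/\lambda\le\nu,\qquad \|d\|\le D/\lambda^2\le\nu^2/\varepsilon\le\nu .
\]
Also $\|\sigma(0)-b_g\|=\alpha\le\nu$. Until the last step, constants do not depend on $C_0$. Lemma \ref{L_spin} covers the first stage and gives $(z,\chi)=O(\nu)$ at its end.

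In the second stage, the perturbations of \eqref{proj} are $O(V/\lambda+D/\lambda^2)$ as long as $\|z\|$ is small and $|\chi|\le1$. If $q\ne0$, \eqref{iss} gives $(z,\chi)=O(\nu)$ for all later times. If $q=0$, it gives
\[
\|z(s)\|\le C\big(\nu\exp(-s/C)+V/\lambda+D/\lambda^2\big)\le C\nu
\]
while $|\chi|\le1$, with $s$ counted from the switch. In this case $G=O(\|z\|^2)$ and $s\le C\lambda T$. Integrating the equation for $\chi$ yields
\[
|\chi|\le C\nu+C(V^2+D)T/\lambda\le C/C_0 .
\]
Hence $|\chi|\le1$ persists when $C_0$ is large.

In both cases $\|\sigma-b\|\le C\nu+\alpha\le\varepsilon$ for large $C_0$, while $h=O(1)$ and $u=O(1/\nu)$. Fixing $C_0$ and undoing the scaling completes the proof. \hfill$\blacksquare$

\begin{corollary}\label{C_cones}
Let $g$ be regular and $g^\top b=g^\top Jb=0$. Let $x(0)$ and $x^*$ lie in the same component of an open free space $\mathcal F\subset\mathbb S^2$, such as the complement of finitely many closed cones, which may overlap. Fix a deadline $T^*>0$, a finite horizon $T\ge T^*$, and bounds $H,D$. For every sufficiently small $\varepsilon$, the law \eqref{law} with a suitable reference keeps $x\in\mathcal F$ on $[0,T]$ and $\|x-x^*\|\le\varepsilon$ on $[T^*,T]$. If $b$ is not principal, $T=\infty$ is allowed.
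\end{corollary}

\textit{Proof}. Choose a Lipschitz path $x_r$ in $\mathcal F$ from $x(0)$ that equals $x^*$ for $t\ge T^*$. Its image has positive distance from $\mathbb S^2\setminus\mathcal F$. Apply Theorem \ref{T_up} with $\varepsilon$ below that distance. \hfill$\blacksquare$

\subsection{Necessity of Regularity and Alignment}

The next two statements hold for all locally integrable inputs. Their mechanism is that violent shaking always increases the spin. If the tube requires such shaking throughout, the spin becomes infinite in finite time.

\begin{lemma}\label{L_cone}
Let $p>0$ and fix $b$. For every sufficiently small $\kappa>0$ there is $\varepsilon_1>0$ with the following property. An unperturbed motion that starts with $h_2>0$ and $|\eta|\le\kappa/2$ keeps $h_2>0$ and $|\eta|\le\kappa$ for as long as $\|\sigma-b\|\le\varepsilon_1$.
\end{lemma}

\begin{theorem}\label{T_mis}
Let $g$ be regular. There is $C$, independent of $b$, with the following property. If an unperturbed motion starts with $h_2(0)>0$ and $|\eta(0)|\le\varepsilon$, and satisfies $\|\sigma-b\|\le\varepsilon$ on $[0,1/h_2(0)]$, then $\alpha\le C\varepsilon$. In particular, $U^*=\infty$ whenever $\varepsilon<\alpha/C$ and $HT\ge1$.
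\end{theorem}

\textit{Proof}. Both statements are proved in Appendix A. \hfill$\blacksquare$

\begin{remark}
Starting from rest does not help. Consider an unperturbed motion with $h(0)=0$ and $h\not\equiv0$, and let $[0,t_0]$ be the maximal initial interval on which $h_1=0$. By \eqref{h2} and \eqref{h3}, $y=(h_2,h_3)$ solves $\dot y=B(t)y+(ph_1^2,0)$ with $B$ locally bounded. Variation of constants shows that $h_2>0$ just after $t_0$ and that $\eta\to0$ as $t\downarrow t_0$. By Theorem \ref{T_mis}, the boresight eventually leaves every cap of radius less than $\alpha/C$.
\end{remark}

Define the least guaranteed radius as
\[
\varepsilon_{\min}:=\inf\{\varepsilon>0\mid U^*(\varepsilon;H,V,D,T)<\infty\text{ for all finite }H,V,D,T\}.
\]

\begin{theorem}\label{T_class}
One has $\varepsilon_{\min}=0$ if and only if $g$ is regular and $g^\top b=g^\top Jb=0$. For every regular $g$ and every $b$,
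\[
\alpha/C\le\varepsilon_{\min}\le C\alpha .
\]
\end{theorem}

\textit{Proof}. For regular $g$, the bounds follow from Theorems \ref{T_up} and \ref{T_mis} and the trivial bound $\varepsilon_{\min}\le2$. By \eqref{align}, it remains to show that $\varepsilon_{\min}>0$ when $p\delta=0$.

\textit{Case 1: $p=0$.} From rest and with $d=0$, the body can only rotate about $g$. The boresight stays on one circle and cannot follow a reference that leaves it.

\textit{Case 2: $p>0$ and $\delta=0$.} By \eqref{G}, we can take $\kappa$ in Lemma \ref{L_cone} so small that $G+qv+p\ge p/2$ for all $v$ and all $|\eta|\le\kappa$. Consider an unperturbed motion from $h(0)=(0,1,\kappa/2)$. By \eqref{h3}, $h_3$ stays positive. While $\|\sigma-b\|\le\varepsilon_1$,
\[
(\ln h_2h_3)'=G+qv+p\ge p/2,\qquad\text{hence}\qquad h_2^2\ge h_2h_3/\kappa\ge\tfrac12\exp(ps/2).
\]
The elapsed time $\int ds/h_2$ is less than $6/p$. Every input therefore violates the tube of radius $\varepsilon_1$ by time $6/p$. \hfill$\blacksquare$

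\begin{remark}
Theorem \ref{T_class} says where to mount the actuator. If $b$ is not principal, the only candidate is $g\parallel b\times Jb$. When $J$ has distinct eigenvalues, this axis is regular for every $b$ outside five great circles. Indeed, $p=0$ puts $b$ in one of the three principal planes. If $\delta=0$, eigenvalue interlacing gives $a_2=1/J_{\rm mid}$, where $J_{\rm mid}$ is the middle principal moment. Since $a_2=b^\top Jb/\|Jb\|^2$, this means $b^\top J(J-J_{\rm mid}I)b=0$, which defines two more planes.
\end{remark}

\subsection{The Optimal Peak Torque}

\begin{theorem}\label{T_low}
Let $g$ be regular. There is $C$ such that $U^*\ge S^2/(C\varepsilon^3)$ whenever $\alpha\le\varepsilon\le1/C$ and $ST\ge C\varepsilon$. If $\alpha=0$ and $H,V,D,T$ are fixed, then for all sufficiently small $\varepsilon$,
\begin{equation}\label{cubic}
\frac1C\left(\frac{H^2+V^2}{\varepsilon^3}+\frac D{\varepsilon^2}\right)\le U^*\le C\left(\frac{H^2+V^2}{\varepsilon^3}+\frac D{\varepsilon^2}\right).
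\end{equation}
\end{theorem}

\textit{Proof}. The first claim is proved in Appendix B. For fixed data, $S/\varepsilon\to\infty$ as $\varepsilon\to0$. Hence $ST\ge C\varepsilon$ and $\lambda=C_0S/\varepsilon$ for small $\varepsilon$, and Theorem \ref{T_up} gives $U^*\le CS^2/\varepsilon^3$. Finally, $S^2\le H^2+V^2+D\varepsilon\le3S^2$. \hfill$\blacksquare$

\begin{remark}
With three torques, the linearization at $(h,\sigma)=(0,b)$ is controllable. Applying \eqref{scale} with $\lambda=C_0S/\varepsilon$ and then \eqref{iss} shows that a peak torque $O(S^2/\varepsilon)$ suffices. Removing two actuators thus raises the cost by a factor of order at least $\varepsilon^{-2}$. The lower bound in \eqref{cubic} concerns tube tracking; a particular arrangement of cones may admit a cheaper maneuver.
\end{remark}

\subsection{Stabilization at Rest}

The law \eqref{law} leaves the body spinning about $b_g$. We now determine when the spin can be removed without losing the pointing. A principal axis is called \emph{intermediate} if its moment lies between the other two, equality being allowed.

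\begin{theorem}\label{T_stab}
The boresight is stabilizable at rest if and only if $g$ is regular, $g^\top b=g^\top Jb=0$, and $b$ is not an intermediate principal axis. If these conditions hold, a switched feedback of $(\sigma,\omega)$ achieves the stabilization. They remain necessary when the bound on $u$ is dropped.
\end{theorem}

\textit{Proof}. We begin with an identity for regular $g$ with $q=0$. Put $\Gamma=(a_1-a_2)(a_3-a_2)-p^2$. This is the product of the differences between the other two eigenvalues of $A$ and $a_2$, so $b_g$ is intermediate exactly when $\Gamma\le0$. With $y=\delta v+p\eta$ and $\gamma=(a_1-a_3)/\delta-2p^2/\delta^2$, substitution in \eqref{G} and \eqref{h3} gives
\begin{equation}\label{Gid}
G=\frac p{\delta^2}(y^2-\Gamma\eta^2)+\gamma y\eta,\qquad \dot h_3=h_2^2y .
\end{equation}

1) \textit{Necessity.} If $p=0$, then $(a_2-a_1)h_2^2+(a_3-a_1)h_3^2$ is conserved. If this form vanishes identically, $h_2$ itself is conserved. Either way there are arbitrarily small initial momenta from which $h$ cannot tend to zero.

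If $p>0$ and $\delta=0$, Case 2 of the proof of Theorem \ref{T_class} gives an initial momentum from which a fixed tube must be left. If $g$ is regular and $\alpha>0$, Theorem \ref{T_mis} does the same. By \eqref{scale}, these momenta can be made arbitrarily small.

Finally, let $g$ be regular and let $b=b_g$ be intermediate. Start from a small positive multiple of $e_2$. By Lemma \ref{L_cone}, $h_2>0$ as long as the boresight stays in a fixed small tube. Then \eqref{Gid} gives
\[
\frac d{dt}(h_2^2-\gamma h_3^2)=\frac{2p}{\delta^2}\,h_2^3(y^2-\Gamma\eta^2)\ge0,
\]
so $h$ does not tend to zero.

2) \textit{Sufficiency.} For each small $\eta_*$, the implicit function theorem gives a solution $v_*=-p\eta_*/\delta+O(\eta_*^2)$ of $\delta v+\beta\eta_*=0$. Let $\sigma_*$ be the unit vector along $A(v_*,1,\eta_*)$, let $G_*=G(v_*,\eta_*)$, and let $\mu_*=v_*G_*$. These define an equilibrium $z_*=O(\eta_*)$ of the $z$-system.

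If $q\ne0$, then $G_*=pq\eta_*/\delta+O(\eta_*^2)$. If $q=0$, the equilibrium equation reads $y=\eta_*G_*=O(\eta_*^3)$. Then \eqref{Gid} gives $G_*=-p\Gamma\eta_*^2/\delta^2+O(\eta_*^4)$, where $\Gamma>0$. In both cases there are arbitrarily small $z_*$ with $G_*<0$.

Fix $k_1$ such that $\mu=k_1^\top z$ makes the linearized $z$-system Hurwitz, and consider
\begin{equation}\label{down}
\mu=\mu_*+k_1^\top(z-z_*).
\end{equation}
By \eqref{iss}, $z\to z_*$ exponentially in $s$, uniformly for small $z(0)$ and $z_*$. Hence $\chi(s)=\chi(0)+G_*s+O(\|z(0)-z_*\|)$. Thus $\sigma\to\sigma_*$ and $h\to0$ with bounded overshoot, and every finite $s$ is reached in finite time.

Now put $\nu_j=2^{-j}\nu_0$ with $\nu_0$ small. Suppose that $\|\sigma-b\|\le\nu_j$ and $\|h\|\le\nu_j^2$. Scale by $\lambda=\nu_j$ and apply Lemma \ref{L_spin} with $\nu=\nu_j$. Then apply \eqref{down} with $G_*<0$, $\|z_*\|\le\nu_j$ and $\|\sigma_*-b\|<\nu_{j+1}$. After a finite time, $\|\sigma-b\|\le\nu_{j+1}$ and $\|h\|\le\nu_{j+1}^2$ in the original units, and the next cycle begins.

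Cycle $j$ lasts at least $1/\nu_j$. During it $\|\sigma-b\|=O(\nu_j)$, $\|h\|=O(\lambda)=O(\nu_j)$ and $|u|=O(\lambda^2/\nu_j)=O(\nu_j)$. Taking $\nu_0$ small relative to $\varepsilon$ meets the requirements of Problem \ref{P2}. \hfill$\blacksquare$

\section{Illustrative Examples}\label{S4}

The spacecraft in \cite{shao} has
\[
J=\begin{bmatrix}20&1.2&0.9\\1.2&17&1.4\\0.9&1.4&15\end{bmatrix},\qquad b=(0,0,1)
\]
in its own body frame. Assumption \ref{A1} holds because $\operatorname{tr}J=52$ and $\lambda_{\max}(J)\le22.1$. The only candidate axis is $g\parallel b\times Jb=(-1.4,0.9,0)$. It is not principal, since $J(-1.4,0.9,0)=(-26.92,13.62,0)$. Moreover $a_1\approx0.0560$ and $a_2\approx0.0659$, so $g$ is regular.

By Corollary \ref{C_cones}, one sufficiently strong torque about this axis can reorient the boresight among the forbidden zones by any deadline, and can hold it indefinitely under bounded disturbances. By Theorem \ref{T_class}, every other axis has a positive accuracy floor that no amount of torque removes.

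Next let $J=\operatorname{diag}(2,3,4)$. For $b=(0,0,1)$ and $g\parallel(1,1,0)$, we have $a_1=5/12$ and $a_2=1/4$. The boresight can track in arbitrarily thin tubes and is stabilizable at rest. For $b=(0,1,0)$ and $g\parallel(1,0,1)$, we have $a_1=3/8$ and $a_2=1/3$. Tracking is still possible over every finite horizon, but stabilization at rest is not.

\section{Conclusions and Future Works}\label{S5}

A nonplanar rigid body with one regular torque axis has exactly one body axis that can be steered in arbitrarily thin tubes. Placing the boresight on it permits constrained reorientation by any deadline, and \eqref{cubic} gives the optimal order of the tracking torque. The same placement permits stabilization at rest unless the axis is an intermediate principal axis.

The results assume known inertia, exact measurements and an external torque, so they do not apply to a single reaction wheel. The constants have not been optimized, and the tracking law uses a spin of order at least $S/\varepsilon$. Uncertain inertia, limits on the spin rate, and flexible modes excited by the first stage remain to be studied.

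\section*{Appendix A}

We prove Lemma \ref{L_cone} and Theorem \ref{T_mis}. Motions are unperturbed and $p>0$. Completing squares in \eqref{proj} and \eqref{G} gives $C_1\ge1$ such that, for $|\eta|\le1$ and all $v$,
\begin{equation}\label{basic}
\chi'\ge\tfrac p2v^2-C_1,\qquad (\eta^2)'\le C_1-pv^2\eta^2 .
\end{equation}

\textit{Step 1: Blocks.} Fix $\kappa\in(0,1]$ and put $\Delta=\kappa^2/(8C_1)$. In Steps 1--3 constants may also depend on $\kappa$. Cut the $s$-axis into blocks $[j\Delta,(j+1)\Delta]$, $j\ge0$; the last block of a motion may be incomplete. Call a block \emph{good} if $|\eta|\le\kappa/2$ at its start. By \eqref{basic}, throughout a good block $|\eta|<\kappa$ and $\chi$ falls by at most $1/8$. In particular $h_2$ stays positive and the coordinates remain valid.

Call a complete block \emph{fast} if $\int v^2ds>4/p$ over it, and \emph{calm} otherwise. Over a good fast block, \eqref{basic} shows that $\chi$ rises by at least $1$ and that $\eta^2$ ends below $\exp(-4)\kappa^2/4+\kappa^2/8\le\kappa^2/4$. The next block is therefore good.

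\textit{Step 2: Calm blocks.} Let $c=Jb/\|Jb\|$. Suppose that a good calm block, shifted to $[0,\Delta]$, satisfies $\|\sigma-b\|\le\varepsilon$ with $\varepsilon$ small. We claim that $|c_2|\ge1/C$, and that $v_b:=c_1/c_2$ and $\eta_b:=c_3/c_2$ satisfy
\begin{equation}\label{calm}
|\eta_b|\le\kappa+C\varepsilon,\qquad \eta(\Delta)^2\le\eta_b^2+C\sqrt\varepsilon,\qquad |\delta v_b|\le C(|\eta_b|+\varepsilon).
\end{equation}
Neither $C$ nor the smallness threshold depends on $b$.

Since $\int|v|\le C$, integrating the equation for $\sigma$ over any subinterval $I$ gives $b\times A\int_I(v,1,\eta)=O(\varepsilon)$. Thus $\int_I(v,1,\eta)$ lies within $O(\varepsilon)$ of the line $\mathbb Rc$. For $I=[0,\Delta]$ this vector is bounded and has second entry $\Delta$, so $|c_2|\ge1/C$. It follows that, for every $I$,
\begin{equation}\label{avg}
\int_I(v-v_b)=O(\varepsilon),\qquad \int_I(\eta-\eta_b)=O(\varepsilon).
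\end{equation}
Taking $I=[0,\Delta]$ gives the first inequality in \eqref{calm}. Taking $I=[\Delta-\sqrt\varepsilon,\Delta]$ gives a point of $I$ where $\eta=\eta_b+O(\sqrt\varepsilon)$. The second inequality then follows from $(\eta^2)'\le C_1$.

For the third, let $m(s)=\exp(-\int_0^s\beta)$. On a calm block $\int|\beta|\le C$, so $m$, $1/m$ and the total variation of $m$ are bounded. By integration by parts, \eqref{avg} remains true with the weight $m$. Since $(m\eta)'=\delta mv$,
\[
(m\eta)(s+\Delta/2)-(m\eta)(s)=\delta v_b\int_s^{s+\Delta/2}m+O(\varepsilon).
\]
Integrate over $s\in[0,\Delta/2]$. The left side becomes $O(|\eta_b|+\varepsilon)$, and the coefficient of $\delta v_b$ is at least $1/C$. This proves \eqref{calm}.

\textit{Step 3: Proof of Lemma \ref{L_cone}.} If $c_2c_3\ne0$, take $\kappa<|c_3/c_2|$. For small $\varepsilon_1$, Step 2 shows that a good calm block can occur only if $c_3=0$. In that case it ends with $\eta^2\le C\sqrt{\varepsilon_1}\le\kappa^2/4$. Together with Step 1, this shows that every block is good.

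\textit{Step 4: A calm block exists.} Assume now the hypotheses of Theorem \ref{T_mis}, and take $\kappa=1$. Since $\alpha\le2$, we may assume that $\varepsilon$ is small. The first block is good. If all complete blocks were fast, the duration $\int ds/h_2$ of the motion would be at most
\[
\frac{\Delta}{h_2(0)}\sum_{j\ge0}\exp(1/8-j)<\frac1{h_2(0)},
\]
a contradiction. So there is a first calm block, and it is good. With $\rho:=|v_b|+|\eta_b|$, Step 2 and $\delta\ne0$ give
\begin{equation}\label{rho}
|c_2|\ge1/C,\qquad \rho\le C,\qquad \rho\le C(|\eta_b|+\varepsilon).
\end{equation}

\textit{Step 5: The first block.} The first block is complete but may be fast, so we need estimates that do not involve $\int v^2$. For $s\le\Delta$ put $\vartheta(s)=\int_0^sv$ and $\Theta(s)=\max_{[0,s]}|\vartheta|$. Write
\[
\eta'=P(\eta)v+p\eta(1+\eta^2-v^2),\qquad P(\eta):=\delta+2q\eta-(a_1-a_3)\eta^2 .
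\]
For small $\eta$ define $f=\int_0^\eta d\xi/P(\xi)$. The ratio $\eta/(P(\eta)f)$ is positive and bounded, with value $1$ at $\eta=0$. Hence $f'=v+\psi f$ with $\psi\le C$. The kernel $\tau\mapsto\exp\int_\tau^s\psi$ is the product of $\exp(C(s-\tau))$ and a nondecreasing function with values in $(0,1]$. Its supremum and total variation are therefore bounded. Variation of constants and integration by parts give
\begin{equation}\label{etaTheta}
|\eta(s)|\le C(\Theta(s)+\varepsilon).
\end{equation}
By continuity, $\eta$ stays small and \eqref{etaTheta} stays valid as long as $\Theta\le\Theta_0$, where $\Theta_0$ is a small constant.

We remove $v$ from the equation for $\sigma$ by a Goh-type transformation \cite{goh}. The vector $\tilde\sigma=\exp(\vartheta[Ae_1]_\times)\sigma$ satisfies
\[
\tilde\sigma'=\exp(\vartheta[Ae_1]_\times)\big(\sigma\times A(0,1,\eta)\big).
\]
Because $b\times A(v_b,1,\eta_b)=0$,
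\[
\sigma\times A(0,1,\eta)=b\times A(-v_b,0,\eta-\eta_b)+O(\varepsilon)=O(\rho+\Theta+\varepsilon).
\]
On the other hand, the tube condition gives $\tilde\sigma(s)-\tilde\sigma(0)=-b\times A(\vartheta,0,0)+O(\varepsilon+\Theta^2)$. Comparing the two expressions yields
\[
b\times A\Big(\vartheta-v_bs,\ 0,\ \int_0^s\eta-\eta_bs\Big)=O(\varepsilon+\Theta^2+\rho\Theta s).
\]
Since $|c_2|\ge1/C$, the map $y\mapsto b\times Ay$ is bounded below on the plane $y_2=0$. Hence
\begin{equation}\label{goh}
|\vartheta-v_bs|+\Big|\int_0^s\eta-\eta_bs\Big|\le C(\varepsilon+\Theta^2+\rho\Theta s).
\end{equation}

Choose $\Theta_0$ and then $s_0\le\Delta$ small. For $s\le s_0$, the first term of \eqref{goh} gives $\Theta\le2\rho s+C\varepsilon<\Theta_0$, so all these estimates hold on $[0,s_0]$. The second term and \eqref{etaTheta} then give $|\eta_b|s\le C(\rho s^2+\varepsilon)$. By \eqref{rho},
\[
\rho s\le C(\rho s^2+\varepsilon).
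\]
Taking a small fixed $s$ yields $\rho\le C\varepsilon$. Since $b$ is parallel to $A(v_b,1,\eta_b)$, we obtain $\alpha\le C\rho\le C\varepsilon$. The last claim of Theorem \ref{T_mis} follows by taking $h(0)=He_2$. \hfill$\blacksquare$

\section*{Appendix B}

We prove the lower bound in Theorem \ref{T_low}. By \eqref{scale} we may assume $S=1$. The map
\[
L(h_1,h_3):=b_g\times A(h_1,0,h_3)=b_g\times Ah
\]
is an isomorphism from $\mathbb R^2$ onto $b_g^\perp$. According to which quantity attains $S$, choose one of three scenarios:
\begin{enumerate}
\item $h(0)=e_3$, $d=0$, and $x_r$ is constant;
\item $h(0)=0$, $d=e_3/\varepsilon$, and $x_r$ is constant;
\item $h(0)=0$, $d=0$, and $x_r$ follows a great circle at unit speed, with $w(0)=L(0,1)/\|L(0,1)\|+O(\varepsilon)$.
\end{enumerate}
The third choice is possible because $\|b-b_g\|\le\varepsilon$.

Let $K$ be large and set
\[
\theta=K^{-6},\qquad t_0=K\varepsilon,\qquad M=\theta^{1/4}/\varepsilon,\qquad \ell=\varepsilon^2/\sqrt\theta .
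\]
Assume $\varepsilon\le\sqrt\theta$ and $T\ge t_0$, so that $\ell\le\varepsilon$. Suppose that an input with $|u|\le\theta/\varepsilon^3$ achieves \eqref{tube}. We derive a contradiction, with all constants independent of $K$.

\textit{Step 1: The body has no time to turn.} Let $[0,t_1]\subset[0,t_0]$ be the maximal initial interval on which $\|h\|\le M$. The norm $\|h\|$ grows at rate at most $|u|+\|d\|\le2\theta/\varepsilon^3$. Hence $\|h\|\le3\sqrt\theta/\varepsilon<M$ on $[0,\ell]$, and $t_1\ge\ell$. On $[0,t_1]$ we have $\|\dot h\|\le C\theta/\varepsilon^3$, because $M^2\le\theta/\varepsilon^3$.

Since $\|\sigma-b_g\|\le2\varepsilon$ and $Mt_0\le1$, integrating \eqref{kin} over any interval $I\subset[0,t_1]$ gives
\begin{equation}\label{Lint}
\int_IL(h_1,h_3)\,dt+\int_Iw\,dt=O(\varepsilon).
\end{equation}
Each point of $[0,t_1]$ lies in such an interval of length $\ell$. Bounding the mean and the oscillation of $(h_1,h_3)$ there, we get
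\[
|h_1|+|h_3|\le C\big(\varepsilon/\ell+\ell\theta/\varepsilon^3\big)\le C\sqrt\theta/\varepsilon .
\]
Now $h_2(0)=d_2=0$, and \eqref{h2} gives $|\dot h_2|\le C(|h_1|+|h_3|)M$. Therefore
\begin{equation}\label{small}
\int_0^{t_1}|\dot h_2|\,dt\le C\sqrt\theta/\varepsilon,\qquad \|h\|\le C\sqrt\theta/\varepsilon .
\end{equation}
For large $K$ the last bound is less than $M$, so $t_1=t_0$. Consequently $\int_0^{t_0}\|h\|\,dt\le CK\sqrt\theta$, and $w(t)=w(0)+O(K\sqrt\theta)$ on $[0,t_0]$.

\textit{Step 2: The input barely affects $h_3$.} By \eqref{Lint}, $\int_0^th_1=O(K\varepsilon)$. Integration by parts and \eqref{small} give $\int_0^th_1h_2=O(K\sqrt\theta)$. Since $|h_3(0)+td_3|\le K$, equation \eqref{h3} and Gronwall's inequality yield
\[
h_3(t)=h_3(0)+td_3+O(K^2\sqrt\theta),\qquad 0\le t\le t_0 .
\]

\textit{Step 3: The boresight leaves the tube.} Take $I=[0,t_0]$ in \eqref{Lint}, project onto $b_g^\perp$, apply $L^{-1}$, and read off the second component. The errors in $h_3$ and $w$ contribute $O(K^3\sqrt\theta\,\varepsilon)=O(\varepsilon)$. In the three scenarios we obtain, respectively,
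\[
K\varepsilon=O(\varepsilon),\qquad K^2\varepsilon/2=O(\varepsilon),\qquad K\varepsilon/\|L(0,1)\|=O(\varepsilon).
\]
Each is false for large $K$. Fixing such a $K$ and undoing the scaling gives $U^*\ge\theta S^2/\varepsilon^3$. \hfill$\blacksquare$

\end{document}
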